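# An exact condition for zero lifting in integer block structured problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the facets of one block, lifted with zero coefficients, remain facets of a block structured problem. Felici and Gentile proved this for binary disjointness constraints, upper bounds excepted, when all blocks contain the zero vector and the unit vectors. We replace their hypothesis by a necessary and sufficient one. Fix all blocks but one, and a family of vectors that they can complete and that is closed under componentwise minimum. Their conclusion holds for every binary block drawn from the family if and only if the spaces of completions satisfy an additivity identity, and if and only if it holds for blocks with three solutions. A version for general integer variables is included.

We verify the identity when the fixed blocks are affinely spanned by symmetric families of bounded degree hypergraphs, the remaining block has small codegree, and there is room to pack. On large complete hypergraphs this allows packings of any density below one. For regular graphs packed with perfect matchings in a large complete graph, we locate the degree threshold at one quarter of the number of vertices.

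*Key words:* Integer programming; Block structured problems; Zero lifting; Hypergraph packing

## 1. Introduction

This paper is about problems in which each of $k$ blocks selects a solution, and the selected solutions must be disjoint or respect common capacities. A facet of a block *zero-lifts* if its inequality, with zero coefficients on all other blocks, induces a facet of the whole problem.

The main theorem of Felici and Gentile [7, Theorem 2.1] concerns their class $\mathcal C_A$, in which every block contains the zero vector and all unit vectors. In this class every facet not induced by an upper bound $x_j\le1$ zero-lifts. The hypothesis makes all blocks full dimensional, so it excludes perfect matchings, tours and spanning trees. To reach such blocks, [7] proposes a larger class $\mathcal C_B$, but the theorem fails there (Example 1.1). Our references are to the report [7]; a journal version appeared as [8].

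Polyhedral results for particular block structures are known for generalized assignment [10], Steiner tree packing [12] and the peripatetic salesman [5]. For stochastic programs, Karagoz, Mildebrath and Schaefer [13] characterize when a given single-scenario facet is preserved. We look instead for the conditions on the other blocks under which zero lifting works for a whole class of blocks, with no knowledge of their facets.

Theorem 2.1 gives the exact condition for every class defined by a minimum-closed family of completable vectors, and it computes the dimension of every lifted face. The class $\mathcal C_A$ is the special case in which the family is the whole cube. Theorem 2.2 shows that the zero vector and the unit vectors can be replaced by *any* symmetric family of bounded degree hypergraphs that affinely spans the block. This requires that the block being lifted have small codegree and that there be room to pack. Section 3 treats perfect matchings, nearly complete hypergraph packings and matroid bases.

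**Example 1.1.** A problem is in $\mathcal C_B$ if every solution $x^h$ of a block with $x^h_j=0$ extends to a solution of the whole problem with $x^i_j=1$, for any prescribed block $i\ne h$. Take two blocks, both with solution set
$$S=\{x\in\{0,1\}^3: 1\le x_1+x_2+x_3\le2\}.$$
Since $S$ is closed under complementation, the problem is in $\mathcal C_B$.

The first block has dimension 3. The differences between completions of a unit vector span a coordinate plane, and the three planes span $\mathbb R^3$. Hence the whole polytope has dimension 6. The inequality $x_1+x_2+x_3\le2$ induces a facet of the octahedron $\operatorname{conv}S$, and it is not an upper bound. Each of its three roots has exactly one completion, so the lifted face has dimension 2.

## 2. Lifting theorems

Let $E$ be a finite set, $u\in\mathbb Z_+^E$ and $k\ge2$. Let $S_1,\dots,S_k\subseteq\mathbb Z_+^E$ be finite and nonempty. Put $P_i=\operatorname{conv}S_i$ and
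$$P=\operatorname{conv}\{(x^1,\dots,x^k): x^i\in S_i,\ x^1+\dots+x^k\le u\}.$$
In the *binary case*, $u=\mathbf 1$, all solutions are binary, and we identify them with subsets of $E$. The *direction space* of a set is the span of the differences of its elements. We always lift from block 1.

For $w\in\mathbb Z_+^E$ let
$$Y(w)=\{(x^2,\dots,x^k)\in S_2\times\dots\times S_k: w+x^2+\dots+x^k\le u\}.$$
Call $w$ *completable* if $Y(w)\neq\emptyset$, and let $L(w)$ be the direction space of $Y(w)$. Both $Y(w)$ and $L(w)$ shrink as $w$ increases. Write $\wedge$ for the componentwise minimum.

For a nonempty face $F$ of $P_1$, the elements of $S_1\cap F$ are its *roots*. Put
$$m(F)=\bigwedge(S_1\cap F),\qquad \widehat F=\{(x,y)\in P:x\in F\}.$$
A facet $F$ zero-lifts precisely when $\widehat F$ is a facet of $P$. We call a facet $F$ *forcing* if $m(F)\ne m(P_1)$. In the binary case this means that some variable equals 1 on $F$ but not on all of $P_1$. The forcing facets are then exactly those induced by upper bounds.

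**Definition 2.1.** *Let $\mathcal I$ be a set of completable vectors closed under $\wedge$. Blocks $2,\dots,k$ are* additive on $\mathcal I$ *if*
$$L(w\wedge w')=L(w)+L(w')\qquad\text{for all }w,w'\in\mathcal I. \tag{1}$$

**Theorem 2.1.** *Fix $S_2,\dots,S_k$ and a set $\mathcal I$ of completable vectors closed under $\wedge$. The following are equivalent:*

*a) for every nonempty $S_1\subseteq\mathcal I$, all non-forcing facets of $P_1$ zero-lift;*

*b) the same holds for every $S_1\subseteq\mathcal I$ with three elements;*

*c) blocks $2,\dots,k$ are additive on $\mathcal I$.*

*When these conditions hold and $S_1\subseteq\mathcal I$, every nonempty face $F$ of $P_1$ satisfies*
$$\dim\widehat F=\dim F+\dim L(m(F)). \tag{2}$$
*In particular, a facet $F$ zero-lifts if and only if $L(m(F))=L(m(P_1))$.*

*Proof.* We begin with a dimension count of the kind used for projections of polyhedra [1]. For a nonempty set $R$ of completable vectors, let $Q(R)=\operatorname{conv}\{(x,y):x\in R,\ y\in Y(x)\}$. We claim that
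$$\dim R+\dim\sum_{x\in R}L(x)\ \le\ \dim Q(R)\ \le\ \dim R+\dim L\big(\textstyle\bigwedge R\big), \tag{3}$$
with equality on the left if $R$ is affinely independent.

Let $N$ be the space of vectors $v$ such that $(0,v)$ lies in the direction space of $Q(R)$. Projecting onto the first component gives $\dim Q(R)=\dim R+\dim N$. Clearly $L(x)\subseteq N$ for $x\in R$. Every $y$ occurring in the definition of $Q(R)$ belongs to $Y(\bigwedge R)$, so $N\subseteq L(\bigwedge R)$. This proves (3).

Now fix $x_0\in R$, and fix $y_x\in Y(x)$ for each $x\in R$. The direction space of $Q(R)$ is spanned by $\{0\}\times\sum_x L(x)$ and the vectors $(x-x_0,y_x-y_{x_0})$ with $x\ne x_0$. If $R$ is affinely independent, the first components of these vectors are linearly independent. Then $N=\sum_xL(x)$, which completes the claim.

Assume (c). Induction on $|R|$ gives $\sum_{x\in R}L(x)=L(\bigwedge R)$ for every nonempty $R\subseteq\mathcal I$. Since $\widehat F=Q(S_1\cap F)$, the bounds (3) give (2). Applying (2) to a facet and to $P_1$ itself, and using $L(m(F))\subseteq L(m(P_1))$, we obtain the last assertion and (a). Trivially (a) implies (b).

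Assume (b), and let $w,w'\in\mathcal I$. If they are comparable, (1) is clear. Otherwise put $z=w\wedge w'$. The vectors $w-z$ and $w'-z$ are nonzero and have disjoint supports, so $S_1=\{w,w',z\}$ spans a triangle. Its side $F=[w,w']$ is a non-forcing facet. By the equality case of (3),
$$\dim\widehat F=1+\dim\big(L(w)+L(w')\big),\qquad \dim P=2+\dim L(z).$$
As $F$ zero-lifts and $L(w)+L(w')\subseteq L(z)$, we get (1). ∎

Consider the binary case with $\mathcal I=\{0,1\}^E$. In class $\mathcal C_A$, the space $L(w)$ consists of all vectors that vanish, in every block, on the coordinates in $w$. So (1) holds, and Theorem 2.1 of [7] follows.

Conversely, completability of $\mathbf 1$ forces $\mathbf 0\in S_i$ for $i\ge2$. Additivity gives $L(\mathbf 0)=\sum_jL(\mathbf 1-e_j)$, and this forces $e_j\in S_i$ whenever $x^i_j$ is not identically zero. Thus, apart from null variables, the hypothesis of $\mathcal C_A$ on blocks $2,\dots,k$ is exactly the condition for an unrestricted first block. Theorem 2.1 tells how far it can be relaxed once the first block is restricted.

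The following form is convenient for binary problems. Let $W_i$ be the direction space of $P_i$, and let $W_i(w)$ be the subspace of vectors of $W_i$ that vanish on $w$.

**Corollary 2.1.** *In the binary case, suppose that:*

*i) every $x\in S_1$ is completable, and $L(x)=W_2(x)\times\dots\times W_k(x)$;*

*ii) for all $x,x'\in S_1$ and $i\ge2$, every assignment of real values to the coordinates in $x\cup x'$ extends to a vector of $W_i$.*

*Then a facet of $P_1$ zero-lifts if and only if it is not induced by an upper bound. Moreover, for every nonempty face $F$ of $P_1$,*
$$\dim\widehat F=\dim F+\sum_{i=2}^k\big(\dim P_i-|m(F)|\big).$$

*Proof.* Let $\mathcal I$ consist of the intersections of nonempty subfamilies of $S_1$. Take $w,w'\in\mathcal I$ and $v\in W_i(w\cap w')$. By (ii), some $v'\in W_i$ agrees with $v$ on $w\setminus w'$ and vanishes on $w'$. Then $v-v'\in W_i(w)$. Hence $W_i(w\cap w')=W_i(w)+W_i(w')$.

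For $w=\bigwedge R$ with $R\subseteq S_1$, condition (i) now gives
$$\prod_{i\ge2}W_i(w)=\sum_{x\in R}L(x)\subseteq L(w)\subseteq\prod_{i\ge2}W_i(w).$$
So the blocks are additive on $\mathcal I$. By (ii), $\dim W_i(w)=\dim P_i-|w|$. Now apply Theorem 2.1. ∎

We next exhibit a large class of additive blocks. Let $t\ge2$, let $V$ be a set of $n$ vertices, and let $E$ be the set of $t$-subsets of $V$. Binary vectors are then $t$-graphs on $V$. The *degree* of a $t$-graph is the largest number of edges through one vertex. Its *codegree* is the largest number of edges through $t-1$ vertices. For graphs the two notions coincide.

**Definition 2.2.** *Block $i$ has* $d$-patterns *if $S_i$ contains a family $\mathcal H_i$ of $t$-graphs of degree at most $d$ that is invariant under all permutations of $V$, has a nonempty member, and has the same affine hull as $S_i$.*

In class $\mathcal C_A$ the patterns are the empty $t$-graph and the single edges. Definition 2.2 allows spanning patterns and blocks that satisfy equations. The set $S_i$ itself need not be symmetric.

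**Theorem 2.2.** *In the binary case, let $d,\gamma\ge1$ be integers with $n\ge16^td\gamma$. Suppose that blocks $2,\dots,k$ have $d$-patterns and that all solutions of block 1 have codegree at most $\gamma$. Suppose also that*

*(R) for all $x\in S_1$, $i\ge2$, and $y,y'\in\mathcal H_i$ disjoint from $x$, the blocks other than $1$ and $i$ have pairwise disjoint solutions avoiding $x\cup y\cup y'$.*

*Then both conclusions of Corollary 2.1 hold. Condition (R) is automatic if $k=2$ or $n\ge16^td(\gamma+kd)$.*

No symmetry is required of block 1. The proof uses two lemmas, in which we keep the assumption $n\ge 16^td\gamma$, and some notation.

A *frame* of order $\ell\le t$ is a sequence $p=(a_1,b_1,\dots,a_\ell,b_\ell)$ of distinct vertices, with vertex set $V(p)$. Define $\varphi_p\in\mathbb R^E$ by
$$\varphi_p(f)=\prod_{s=1}^{\ell}\big([a_s\in f]-[b_s\in f]\big),$$
where brackets denote indicators. Let $U_\ell$ be the span of these vectors over all frames of order $\ell$. For $n\ge2t$ there is a classical orthogonal decomposition $\mathbb R^E=U_0\oplus\dots\oplus U_t$ (see [9]).

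For $\ell=t$, the vector $\varphi_p$ is an *octahedron*. Its support consists of $2^t$ edges. Octahedra come from the theory of integral designs [11, 17], and Keevash [14] uses them inside dense hypergraphs.

Let $G_p$ be the group generated by the transpositions $\tau_s=(a_s\,b_s)$, and put $D_p=\prod_s(1-\tau_s)$. This operator on $\mathbb R^E$ is self-adjoint. If $p$ has order $\ell$ and $c\in U_0+\dots+U_\ell$, then for all $y$
$$\langle c,D_py\rangle=2^\ell\,\frac{\langle c,\varphi_p\rangle\langle\varphi_p,y\rangle}{\langle\varphi_p,\varphi_p\rangle}. \tag{4}$$
Indeed, $c$ is a combination of functions $f\mapsto[A\subseteq f]$ with $|A|\le\ell$. The operator $D_p$ annihilates such a function unless $A$ has exactly one vertex in each pair, and in that case it returns $\pm\varphi_p$. So $D_pc$ is a multiple of $\varphi_p$, and the multiple is determined by $D_p\varphi_p=2^\ell\varphi_p$. For $\ell=t$, formula (4) says that $D_py=\langle\varphi_p,y\rangle\varphi_p$.

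Distinct vertices $z_1,\dots,z_t\notin A$ are *fresh over $A$* for a $t$-graph $g$ if no edge of $g$ inside $A\cup\{z_1,\dots,z_t\}$ contains any $z_s$. Such vertices exist whenever $|A|\le3t$ and $g$ has codegree at most $2d\gamma$. They can be chosen one at a time, because the number of vertices excluded at each step is at most
$$4t+2d\gamma\binom{4t-1}{t-1}\le4t+\tfrac12 16^td\gamma<n.$$

The first lemma adapts the hypergraph packing method of Lu and Székely [15].

**Lemma 2.1.** *Let $x$ have codegree at most $\gamma$ and let $H$ have degree at most $d$. Let $p,q$ be frames of the same order $\ell\ge0$, and let $\sigma_0:V(p)\to V(q)$ map $p$ to $q$ term by term. Suppose that $\tau\sigma_0(f)\notin x$ for all $\tau\in G_q$ and all edges $f\subseteq V(p)$ of $H$. Then $\sigma_0$ extends to a permutation $\sigma$ of $V$ such that $\tau\sigma H$ is disjoint from $x$ for every $\tau\in G_q$.*

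*Proof.* The $t$-graph $x^*=\bigcup_{\tau\in G_q}\tau x$ has codegree at most $g=2^t\gamma$. We need $\sigma H\cap x^*=\emptyset$. Extend $\sigma_0$ by a uniformly random bijection between the remaining $\nu=n-2\ell$ vertices on each side. Note that $\nu-t\ge n/2$.

For an edge $f$ of $H$ with $s=|f\setminus V(p)|\ge1$, consider the injections of $f\setminus V(p)$ into $V\setminus V(q)$ that, together with $\sigma_0$, send $f$ to an edge of $x^*$. Each defines a bad event of probability $1/(\nu)_s$, where $(\nu)_s$ is the falling factorial. Join two bad events if their injections share a source vertex or a target vertex.

By [15], this is a negative dependency graph. The local lemma [2, Lemmas 9 and 12] therefore says that all bad events can be avoided if there are weights $\omega_B\in(0,1)$ with $\Pr(B)\le\omega_B\prod_{B'\sim B}(1-\omega_{B'})$.

An edge $f$ gives at most $(\nu)_{s-1}g$ bad events. So the bad events with a given source vertex have total probability at most $dg/(\nu-t)\le2dg/n$.

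Now fix a target vertex. Edges with $s=1$ meet $V(p)$, so there are at most $2td$ of them, and they contribute at most $2td/\nu\le4td/n$. An edge with $s\ge2$ contributes at most
$$\frac{s(\nu-1)_{s-2}\,g}{(\nu)_s}\le\frac{4tg}{n^2}.$$
There are at most $dn/t$ edges, so these contribute at most $4dg/n$ in total.

Consequently a bad event and its neighbours have total probability at most
$$\frac{td(6g+4t)}{n}\le\frac{8t\,2^td\gamma}{n}\le\frac14 .$$
The weights $\omega_B=2\Pr(B)$ satisfy the condition of the local lemma. ∎

**Lemma 2.2.** *Let $\mathcal H$ be a permutation invariant family of $t$-graphs of degree at most $d$ with a nonempty member, and let $W$ be its direction space. Then $U_t\subseteq W$. If $x$ has codegree at most $\gamma$, the differences of members of $\mathcal H$ disjoint from $x$ span all vectors of $W$ that vanish on $x$.*

*Proof.* Let $K$ be the span of these differences. Let $Z$ be the span of the octahedra whose support avoids $x$.

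*Step 1: $Z\subseteq K$.* Let $\varphi_q$ be an octahedron avoiding $x$. Take $H\in\mathcal H$ with an edge $f=\{a_1,\dots,a_t\}$, and take $b_1,\dots,b_t$ fresh over $f$ for $H$. For the resulting frame $p$, the only edge of $H$ inside $V(p)$ is $f$. The images $\tau\sigma_0(f)$ are the edges of $\varphi_q$, so Lemma 2.1 applies and gives a copy $y=\sigma H$.

The vector $D_qy$ is a combination of members of $\mathcal H$ disjoint from $x$, with coefficients summing to zero. Hence $D_qy\in K$. Also $D_qy=\langle\varphi_q,y\rangle\varphi_q=\varphi_q$. This proves the step. Taking $x=\emptyset$ shows that $U_t\subseteq W$.

*Step 2: every vector of $U_t$ that vanishes on $x$ lies in $Z$.* Write a $t$-set as the product of its vertices, regarded as commuting indeterminates. An octahedron then has the form $\prod_s(a_s-b_s)$. Call it *anchored* at $f=\{a_1,\dots,a_t\}$ if none of its edges other than $f$ belongs to $x$. Fresh vertices provide an anchored octahedron at every $f\in E$.

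Suppose that $\prod_s(a_s-b_s)$ and $\prod_s(a_s-b'_s)$ are both anchored at $f$. Choose $z_1,\dots,z_t$ fresh for $x$ over all their vertices. We have
$$\prod_s(a_s-b_s)-\prod_s(a_s-z_s)=\sum_{r=1}^t(z_r-b_r)\prod_{s<r}(a_s-z_s)\prod_{s>r}(a_s-b_s).$$
Every edge on the right either contains a fresh vertex or is an edge of the first octahedron different from $f$. So the right side lies in $Z$. The same holds with $b'$ in place of $b$. Hence all octahedra anchored at $f$ have the same class $T(f)$ modulo $Z$.

Extend $T$ to a linear map $\mathbb R^E\to\mathbb R^E/Z$. Note that $T(f)=0$ when $f\notin x$.

For an arbitrary octahedron $\varphi=\prod_s(a_s-b_s)$, choose $z_1,\dots,z_t$ fresh for $x$ over its vertices. Then
$$\varphi=\prod_s\big((a_s-z_s)-(b_s-z_s)\big)=\sum_f\varphi(f)\prod_s(f_s-z_s). \tag{5}$$
Here $f$ ranges over the edges of $\varphi$, and $f_s$ is the vertex of $f$ in $\{a_s,b_s\}$. Each product in the sum is anchored at $f$, so $T(\varphi)=\varphi+Z$. By linearity, $T(v)=v+Z$ for all $v\in U_t$. If $v$ vanishes on $x$, then $T(v)=0$, and hence $v\in Z$.

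*Step 3: $W\subseteq K+U_t$.* Let $c$ be orthogonal to $K+U_t$. We must show that $\langle c,\cdot\rangle$ is constant on $\mathcal H$. Write $c=c_0+\dots+c_{t-1}$ with $c_\ell\in U_\ell$. Delete every component $c_\ell$ for which $U_\ell$ is orthogonal to all of $\mathcal H$. This changes neither the hypothesis nor the desired conclusion.

Suppose that a nonzero component with $\ell\ge1$ remains, and take the largest such $\ell$. There are $H\in\mathcal H$ and frames $p,q$ of order $\ell$ with $\langle\varphi_p,H\rangle\ne0$ and $\langle c,\varphi_q\rangle\ne0$.

Expand the $\ell$ factors of $\varphi_q$ through fresh vertices for $x$, as in (5). Some term of the expansion is not orthogonal to $c$. We may therefore assume that $q$ has a fresh vertex in each pair. Only $\ell<t$ of its vertices are not fresh, so $V(q)$ contains no edge of $x$.

Lemma 2.1 now gives $y=\sigma H$ with $D_qy\in K$ and $\langle\varphi_q,y\rangle=\langle\varphi_p,H\rangle\ne0$. By (4), $\langle c,D_qy\rangle\ne0$, a contradiction.

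Thus $c$ is a constant vector, and it takes the same value on all copies of any $H\in\mathcal H$. By Lemma 2.1 with $\ell=0$, every $H$ has a copy disjoint from $x$. Since $c\perp K$, all these values agree.

Finally, let $v\in W$ vanish on $x$. By Step 3, $v=v'+v''$ with $v'\in K$ and $v''\in U_t$. As $v'$ vanishes on $x$, so does $v''$. Steps 2 and 1 give $v''\in K$. ∎

*Proof of Theorem 2.2.* We check the conditions of Corollary 2.1. Let $x\in S_1$. By Lemma 2.1, some pattern of block 2 avoids $x$. So (R), with $y=y'$, shows that $x$ is completable.

If $y,y'\in\mathcal H_i$ avoid $x$, then (R) gives two elements of $Y(x)$ that differ by $y-y'$ in block $i$ and agree elsewhere. By Lemma 2.2 these differences span $W_i(x)$. This proves (i).

For $x,x'\in S_1$ and $f\in x\cup x'$, vertices fresh over $f$ for $x\cup x'$ give an octahedron that meets $x\cup x'$ only in $f$. It belongs to $U_t\subseteq W_i$. This proves (ii).

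For $k=2$, condition (R) is vacuous. If $n\ge16^td(\gamma+kd)$, place one pattern of each remaining block in turn, using Lemma 2.1 with $\ell=0$. This is possible because the edges to be avoided always have codegree at most $\gamma+kd$. ∎

### 2.1. Extensions

The linking constraints can be an arbitrary system $Bx+Cy\le u$, where $y=(x^2,\dots,x^k)$. Define $Y(w)$ by $w+Cy\le u$, and define $m(F)$ as the minimum of the vectors $Bx$ over the roots of $F$. The completions of $x$ are now $Y(Bx)$. If additivity holds on a $\wedge$-closed set of completable vectors containing $BS_1$, the proof of (2) is unchanged. In particular, block 1 may have unlinked variables, or it may itself be a group of blocks.

For a single facet, not all solutions of block 1 have to be completable. We return to the constraints of Theorem 2.1.

**Proposition 2.1.** *Let $F$ be a facet of $P_1$, and let $R$ be a set of completable roots that affinely spans $F$. If some solution outside $F$ is completable and $\sum_{x\in R}L(x)=L(m(P_1))$, then $F$ zero-lifts.*

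*Proof.* By (3), $\dim\widehat F\ge\dim F+\dim L(m(P_1))$ and $\dim P\le\dim P_1+\dim L(m(P_1))$. The completable solution outside $F$ shows that $\widehat F\ne P$. ∎

This contains Theorem 2.3 of [7], on generalized upper bounds $u\ge\mathbf 1$. Its hypotheses make all roots completable and provide, for each $j$, a root with $x_j<u_j$. Hence the spaces $L(x)$ together contain all unit vectors. Moreover, one of the completable solutions $\mathbf 0,e_j$ lies outside $F$.

## 3. Applications

We now verify the hypotheses of Section 2 for three binary problems. In none of them do we need to know the facets of block 1.

### 3.1. The Disjoint Perfect Matchings Problem

Let $n$ be even and $r\ge1$. Let $S_1$ be any nonempty family of $r$-regular spanning subgraphs of $K_n$. Let each of $S_2,\dots,S_k$ be the set of perfect matchings of $K_n$. Feasibility requires $k\le n-r$.

A regular graph of even order $n$ and degree $D\ge n/2$ decomposes into perfect matchings when $n\ge n_0$, for an absolute constant $n_0$ [4]. The same is true for every such $n$ when $D=n-4$ [3]. We take $n_0\ge12$.

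**Theorem 3.1.** *Let $2\le k\le n-r$.*

*a) Suppose that $r\le n/4-1$, and that $n\ge n_0$ or $r=1$. Then a facet of $P_1$ zero-lifts if and only if it is not induced by an upper bound.*

*b) If $r=n/4$ and $n\ge n_0$, this conclusion fails for some $S_1$ with three elements.*

*Proof.* When $k=n-r$, the last matching is the complement of the other blocks. Deleting it is an affine isomorphism onto the polytope with $k-1$ blocks. We may therefore assume $k\le n-r-1$.

Let $G$ be a $D$-regular graph on $n$ vertices with $D>n/2$. By Edmonds' theorem [16], its perfect matching polytope is defined by nonnegativity, the degree equations, and the cut inequalities for odd sets $U$ with $3\le|U|\le n/2$. Such a cut has at least $|U|(D-|U|+1)>D$ edges. So the constant vector $1/D$ satisfies all the inequalities strictly. The direction space is therefore the set of vectors on $G$ that sum to zero at each vertex. This describes $W_i$, and it shows that the differences of perfect matchings of $K_n-x$ span $W_i(x)$ for $x\in S_1$.

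We verify (i) of Corollary 2.1 in both cases (a) and (b). The graph $G=K_n-x$ has degree $D=n-1-r\ge n/2+2$. Given perfect matchings $y,y'$ of $G$, Dirac's theorem gives a perfect matching $y''$ of $G-y-y'$. The graphs $G-y-y''$ and $G-y'-y''$ are $(D-2)$-regular, so each decomposes into $D-2\ge k-2$ perfect matchings. Hence $x$ is completable. Also $y-y''$ and $y'-y''$, placed in any block $i\ge2$, belong to $L(x)$, and so does $y-y'$. This proves (i).

In case (a), the graph $K_n-x-x'$ has minimum degree at least $n-1-2r>n/2$. It is connected and not bipartite, so its incidence matrix has rank $n$. Any values on $x\cup x'$ can thus be extended to a vector that sums to zero at each vertex. This is (ii), and (a) follows.

For (b), split the vertices into sets $A,B$ of size $2r$. Decompose the union of the complete graphs on $A$ and on $B$ into perfect matchings $M_1,\dots,M_{2r-1}$. Put
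$$x=M_1\cup\dots\cup M_r,\qquad x'=M_r\cup\dots\cup M_{2r-1}.$$
Let $x''$ consist of $M_r$ and $r-1$ disjoint perfect matchings between $A$ and $B$. The set $S_1=\{x,x',x''\}$ spans a triangle. Its side $F=[x,x']$ is non-forcing, since $x\cap x'=M_r\subseteq x''$.

Let $c$ equal $1$ on the edges of $x'\setminus x$ inside $A$, equal $-1$ on those inside $B$, and vanish elsewhere. A perfect matching has equally many edges inside $A$ and inside $B$. So $c$ has value zero on every perfect matching that avoids $x$ or avoids $x'$. Applied to block 2, it therefore annihilates $L(x)+L(x')$.

The edges between $A$ and $B$ outside $x''$ form an $(r+1)$-regular bipartite graph with $2r$ vertices on each side. This graph is connected. Give value 1 to an edge of $M_{2r-1}$ inside $A$ and to an edge of $M_1$ inside $B$. The resulting vertex sums have equal totals on the two sides, so they can be cancelled using this bipartite graph. We obtain $v\in W_2(x'')$ with $\langle c,v\rangle=1$.

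By (i), $L(x'')\not\subseteq L(x)+L(x')$. The equality case of (3) now gives $\dim P-\dim\widehat F\ge2$. ∎

Take $r=1$ and let $S_1$ contain all perfect matchings. Upper bounds do not induce facets here, since the face $x_f=1$ lies strictly inside the proper face $x_{f'}=0$ for an adjacent edge $f'$. Thus, for even $n\ge8$ and every $k\le n-1$, all facets of the perfect matching polytope zero-lift. This proves, for $n\ge8$, the assertion of [7, Section 3.1], which was derived there from class $\mathcal C_B$.

### 3.2. The Hypergraph Packing Problem

For blocks with patterns of bounded degree, zero lifting holds until almost all edges are used.

**Theorem 3.2.** *For all $t\ge2$, $d\ge1$ and $\varepsilon\in(0,1)$ there are $\delta>0$ and $n_1$ with the following property. Let $n\ge n_1$, and suppose that blocks $2,\dots,k$ have $d$-patterns with*
$$\sum_{i=2}^k\min_{H\in\mathcal H_i}|H|\le(1-\varepsilon)\binom nt .$$
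*Let $S_1$ be any nonempty family of $t$-graphs of codegree at most $\delta n$. Then a facet of $P_1$ zero-lifts if and only if it is not induced by an upper bound.*

*Proof.* We use the density one case of a theorem of Ehard and Joos [6, Theorem 1.3]. For every $\alpha\in(0,1/t]$ there are $s$ and $\eta>0$ such that the following holds for large $n$. Let $G$ be a $t$-graph on $n$ vertices in which any at most $s$ sets of $t-1$ vertices have at least $(1-\eta)n$ common neighbours. Then every family of $n$-vertex $t$-graphs of degree at most $1/\alpha$, with at most $(1-\alpha)|G|$ edges in total, can be embedded edge-disjointly in $G$.

Take $\alpha=\min\{\varepsilon/2,1/d,1/t\}$ and
$$\delta=\min\{\varepsilon/4,\ \eta/(2s),\ 1/(16^td)\}.$$
For $x,y,y'$ as in (R), let $G$ be the complement of $x\cup y\cup y'$. Each set of $t-1$ vertices has at least $n-t-\delta n-2d$ neighbours in $G$. For large $n$, the neighbourhood condition therefore holds and $|G|\ge(1-2\delta)\binom nt$.

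Since $(1-\alpha)(1-2\delta)\ge1-\varepsilon$, the smallest patterns of the remaining blocks pack into $G$. Their images are again patterns, so (R) holds. Apply Theorem 2.2 with $\gamma=\lfloor\delta n\rfloor$. ∎

The density is asymptotically best possible: if $S_i=\mathcal H_i$ and the sum exceeds $\binom nt$, then $P$ is empty. We make no claim about exact decompositions in this generality.

The blocks may be of different kinds. One possible block is the set of all copies of any nonempty bounded degree $t$-graph, such as a perfect matching, a factor or a Hamilton cycle. Another is any family that is closed under adding edges and contains all copies of a bounded degree $t$-graph $H$. Its patterns are the copies of $H$ with at most one extra edge. This covers network design blocks with bounded connectivity requirements, even if the requirements are not symmetric.

### 3.3. The Disjoint Bases Problem

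Our last application needs no symmetry at all. For $i\ge2$, let $S_i$ be the set of bases of a connected matroid $M_i$ on $E$, with rank function $\rho_i$.

**Theorem 3.3.** *Suppose that $x\cup x'\ne E$ for all $x,x'\in S_1$. Suppose also that, for each $x\in S_1$, every $M_i\setminus x$ is connected and has rank $\rho_i(E)$, and that*
$$\sum_{i=2}^k\big(\rho_i(E)-\rho_i(E\setminus(x\cup T))\big)<|T|\qquad\text{for all }\emptyset\ne T\subseteq E\setminus x. \tag{6}$$
*Then a facet of $P_1$ zero-lifts if and only if it is not induced by an upper bound.*

*Proof.* We use standard facts on matroid polyhedra [16]. The direction space of the base polytope of a connected matroid consists of all vectors with coordinate sum zero. This gives (ii) of Corollary 2.1. It also shows that the base polytope $B_i$ of $M_i\setminus x$ has direction space $W_i(x)$.

The sum $B_2+\dots+B_k$ is the base polytope of $\rho=\sum_i\rho_i$ on $E'=E\setminus x$. It contains a vector bounded by $\lambda\mathbf 1$ if and only if $\rho(E')-\rho(E'\setminus T)\le\lambda|T|$ for all $T\subseteq E'$. By (6), this holds for some $\lambda<1$.

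Apply the matroid intersection theorem to the direct sum of the $M_i\setminus x$ and the partition matroid of the disjointness constraints. It gives
$$\operatorname{conv}Y(x)=\{(z^2,\dots,z^k)\in B_2\times\dots\times B_k: z^2+\dots+z^k\le\mathbf 1\}.$$
Some point of the product satisfies all linking inequalities strictly. So $Y(x)$ is nonempty and has the same direction space as the product. This is (i). ∎

For example, let blocks $2,\dots,k$ be the spanning trees of a simple graph $G$. It suffices that no two solutions of block 1 cover $G$, and that $G-x$ is 2-connected and $(2k-2)$-edge-connected for each $x\in S_1$. Indeed, if $G-x-T$ has $q\ge2$ components, then $|T|\ge(k-1)q>(k-1)(q-1)$. If it is connected, the left side of (6) is zero.
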